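\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\alg}{\operatorname{ALG}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Elementary Proofs of the Minimax Guarantees\\ for Binary Robust Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Chen proved that a projected gradient method finds an $\epsilon$-global minimax point of the supermodular linear Binary Robust Least Squares (BRLS) problem in $O(\epsilon^{-2})$ iterations of polynomial cost. Their proof relies on the Lov\'asz extension and on general submodular function minimization. We prove the theorem from first principles in about a page, with the same iteration count, by writing the inner objective as a cut function. We also recover their other three algorithmic guarantees. In the submodular case, the double greedy ratio $1/3$ follows from a norm identity and the Cauchy--Schwarz inequality. In the general case, a single potential function gives both the ratio $2/\pi-\eta$ and a deterministic rounding that attains it.
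\end{abstract}

\section{Introduction}

A least squares residual may be corrupted by an unknown subset of $n$ known disturbances. Guarding against the worst subset leads to the model of Zhou and Chen \cite{ZC},
\begin{equation}\label{eq:BRLS}
\min_{x\in\X}\max_{y\in\Y}\ \Theta(x,y):=\frac12\|F(x)-Cy\|^2. \tag{BRLS}
\end{equation}
Here $\X\subseteq\R^m$ is nonempty, compact and convex, $\Y=\{0,1\}^n$, the map $F:\R^m\to\R^r$ is continuous, and the disturbances are the columns of $C=(c_1,\ldots,c_n)$. We write $\varphi(x)=\max_{y\in\Y}\Theta(x,y)$ and $\varphi^*=\min_{x\in\X}\varphi(x)$.

\begin{definition}[\cite{ZC}, after \cite{AMH}]
Let $\alpha\in(0,1]$ and $\epsilon\ge0$. An \emph{$(\alpha,\epsilon)$-approximate minimax point} is a pair $(\hat x,\hat y)\in\X\times\Y$ with
\[
\alpha\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi^*/\alpha+\epsilon .
\]
For $\alpha=1$ we speak of an \emph{$\epsilon$-global minimax point}.
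\end{definition}

The matrix $C$ is \emph{acute} if $c_i^\top c_j\ge0$ for all $i\ne j$, and \emph{obtuse} if $c_i^\top c_j\le0$ for all $i\ne j$. These are the supermodular and the submodular cases. We take the main theorem of \cite{ZC} to be its Theorem~3.8: for affine $F$ and acute $C$, projected gradient steps reach an $\epsilon$-global minimax point in polynomial time. It has three companions, for nonlinear $F$ (Theorem~3.11), obtuse $C$ (Theorem~4.2) and arbitrary $C$ (Corollary~4.5). We prove all four.

The only earlier proofs of these results that we know are those in \cite{ZC}. Their outer part is the classical subgradient estimate, used with an approximate inner solver as in \cite{AMH} and with the Moreau envelope as in \cite{DD}. The depth lies in the inner problem. For acute $C$, the proof passes through the Lov\'asz extension to Jiang's theorem on submodular function minimization \cite{Jiang}, which rests on cutting planes and lattice algorithms. For obtuse $C$, it follows the analysis of \cite{BFNS}, which deforms an optimal solution into the output one coordinate at a time. For general $C$, it quotes Nesterov's theorem \cite{Nes}, usually proved by the arcsine formula and the Schur product theorem, and the derandomization of Mahajan and Ramesh \cite{MR}, which evaluates nested integrals.

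We simplify these proofs in three ways.
\begin{enumerate}
\item For the main theorem, we remove the Lov\'asz extension and submodular minimization. An identity and a two-paragraph argument solve the inner problem, so the proof quotes no algorithmic theorem.
\item For obtuse $C$, we show that double greedy simply adds each vector $\pm c_k/2$ with the sign that lengthens the residual. Its output and the optimum can then be bounded separately, and no deformation is needed.
\item For general $C$, we replace both \cite{Nes} and \cite{MR} by a computation with the function $2\|Q^\top w\|_1-\|w\|^2$. The only algorithm we quote is one for semidefinite programming.
\end{enumerate}

In the first item the gain lies in what the proof depends on, and the ingredients are classical. The relation between quadratic binary problems and cuts is due to Hammer \cite{Ham} and to Picard and Ratliff \cite{PR}. Reading a flow augmentation as a rewriting of a polynomial is standard in pseudo-Boolean optimization \cite{BH}, and the shortest path rule is that of Dinic \cite{Din} and Edmonds and Karp \cite{EK}. We claim no improvement on these tools or on the outer estimates. We have not seen the proofs in the second and third items elsewhere; their nearest relatives are credited where they appear.

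Section~\ref{sec:structure} records two forms of the objective. Section~\ref{sec:super} proves the main theorem and its nonlinear companion. Section~\ref{sec:non} treats obtuse and general matrices, and Section~\ref{sec:conclusion} concludes.

\section*{Notation}

We use $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, $\one$ for the all-ones vector, and $\mathbf e_i$ for a coordinate vector. As in \cite{ZC}, $D$ is the diameter of $\X$ and $L>0$ is a common Lipschitz constant on $\X$ of the functions $\Theta(\cdot,y)$, $y\in\Y$. Running time counts operations on real numbers, with a projection onto $\X$ as one operation. For a method with $K$ iterations, polynomial time means polynomial in the dimensions and $K$.

\section{Two Forms of the Inner Objective}\label{sec:structure}

Fix $x$, and let $g=F(x)-\frac12C\one$ be the residual at the center of the cube. With $s=2y-\one\in\{\pm1\}^n$,
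\begin{equation}\label{eq:sign}
2\Theta(x,y)=\big\|g-\tfrac12Cs\big\|^2 .
\end{equation}
Alternatively, expand $\|F(x)-Cy\|^2$ and substitute $y_iy_j=y_i-y_i(1-y_j)$. Since $y_i(1-y_i)=0$, we get
\begin{equation}\label{eq:cut}
\|F(x)\|^2-2\Theta(x,y)=\sum_i\beta_iy_i+\sum_{i\ne j}c_i^\top c_j\,y_i(1-y_j),\qquad \beta:=2C^\top g .
\end{equation}

\section{Supermodular BRLS}\label{sec:super}

For $\gamma\in(0,1]$, a \emph{$\gamma$-subsolver} is a procedure that returns, for each $x\in\X$, a point $\alg(x)\in\Y$ with $\Theta(x,\alg(x))\ge\gamma\varphi(x)$. It is \emph{exact} if $\gamma=1$. For differentiable $F$, both outer algorithms of \cite{ZC} start from any $x^0\in\X$ and iterate
\begin{equation}\label{eq:iter}
y^k=\alg(x^k),\qquad d^k=\nabla_x\Theta(x^k,y^k),\qquad x^{k+1}=\operatorname{Proj}_\X(x^k-\mu d^k).
\end{equation}
For every $z\in\X$,
\begin{align}
\|x^{k+1}-z\|^2&\le\|x^k-z\|^2+2\mu\langle d^k,z-x^{k+1}\rangle-\|x^k-x^{k+1}\|^2\nonumber\\
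&\le\|x^k-z\|^2+2\mu\langle d^k,z-x^k\rangle+\mu^2L^2.\label{eq:step}
\end{align}
The first line rearranges the projection inequality $\langle x^k-\mu d^k-x^{k+1},z-x^{k+1}\rangle\le0$. For the second, put $t=\|x^k-x^{k+1}\|$. Lipschitz continuity along the segment from $x^k$ to $x^{k+1}$ gives $\langle d^k,x^k-x^{k+1}\rangle\le Lt$, and $2\mu Lt-t^2\le\mu^2L^2$.

\subsection{The Linear Case}

\paragraph{Algorithm 1 \cite{ZC}.} Run \eqref{eq:iter} with $\mu=K^{-1/2}$ for $k=0,\ldots,K-1$. Return $\hat x=\frac1K\sum_{k<K}x^k$ and $\hat y=\alg(\hat x)$.

\medskip
For $\epsilon>0$ put
\[
K(\epsilon)=\bigg\lceil\Big(\frac{D^2+L^2}{2\epsilon}\Big)^2\bigg\rceil .
\]

\begin{lemma}\label{lem:outer}
Let $F$ be affine. With any $\gamma$-subsolver and $K=K(\epsilon)$, Algorithm 1 returns a $(\gamma,\epsilon/\gamma)$-approximate minimax point.
\end{lemma}

\begin{proof}
Each $\Theta(\cdot,y)$ is convex, and hence so is $\varphi$. If $z$ minimizes $\varphi$ on $\X$, then
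\[
\langle d^k,z-x^k\rangle\le\Theta(z,y^k)-\Theta(x^k,y^k)\le\varphi^*-\gamma\varphi(x^k).
\]
Summing \eqref{eq:step} over $k<K$ and applying Jensen's inequality gives
\[
0\le D^2+2\sqrt K\,\big(\varphi^*-\gamma\varphi(\hat x)\big)+L^2 .
\]
Therefore $\gamma\varphi(\hat x)\le\Theta(\hat x,\hat y)\le\varphi(\hat x)\le(\varphi^*+\epsilon)/\gamma$.
\end{proof}

To solve the inner problem, we rewrite \eqref{eq:cut}, up to a constant, as a sum of nonnegative terms that all vanish at one point.

\begin{lemma}\label{lem:acute}
Let $C$ be acute. Given $F(x)$, a maximizer of $\Theta(x,\cdot)$ on $\Y$ can be found in $O(rn^2+n^5)$ operations.
\end{lemma}

\begin{proof}
Introduce the constants $y_0=1$ and $y_{n+1}=0$. In \eqref{eq:cut}, write $\beta_iy_i$ as $\beta_iy_i(1-y_{n+1})$ if $\beta_i\ge0$, and as $\beta_i+|\beta_i|\,y_0(1-y_i)$ otherwise. The task becomes to minimize
\[
P(y)=\sum_{i,j=0}^{n+1}a_{ij}\,y_i(1-y_j),\qquad\text{where all }a_{ij}\ge0 .
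\]
Call $(i,j)$ an arc if $a_{ij}>0$. While there is a path from $0$ to $n+1$, take one with the fewest arcs and let $\delta$ be its least coefficient. For each of its arcs $(i,j)$, subtract $\delta$ from $a_{ij}$ and add $\delta$ to $a_{ji}$. Since
\[
y_i(1-y_j)-y_j(1-y_i)=y_i-y_j,
\]
the change in $P$ telescopes to the constant $-\delta$, so the minimizers stay the same. When no path remains, let $y$ be the indicator of the set reachable from $0$. All terms of $P$ are nonnegative on $\Y$ and vanish at this $y$, so $y$ is a minimizer.

To count the updates, record at some moment the distance $\lambda(i)$ from $0$ to each $i$, and let $l=\lambda(n+1)<\infty$. Every arc satisfies $\lambda(j)\le\lambda(i)+1$. While this holds, a path from $0$ to $n+1$ has at least $l$ arcs, and if it has exactly $l$, each of them raises $\lambda$ by one. An update along such a path deletes an arc that raises $\lambda$ and creates only arcs that lower it. So the inequality persists, and after at most $(n+2)^2$ updates the distance from $0$ to $n+1$ exceeds $l$. A finite distance is at most $n+1$. Hence there are $O(n^3)$ updates, each found by breadth-first search in $O(n^2)$ operations. Forming the coefficients costs $O(rn^2)$.
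\end{proof}

\begin{theorem}[Main theorem; {\cite[Theorem 3.8]{ZC}}]\label{thm:main}
Let $F$ be affine, $C$ acute and $\epsilon>0$. An exact polynomial-time subsolver exists. With any such subsolver and $K=K(\epsilon)$, Algorithm 1 returns an $\epsilon$-global minimax point of \eqref{eq:BRLS} in polynomial time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:acute} gives the subsolver, and Lemma~\ref{lem:outer} with $\gamma=1$ gives the guarantee. The algorithm uses $K+1$ subsolver calls, $K$ gradients and $K$ projections.
\end{proof}

\begin{remark}[The subsolver of \cite{ZC}]
The statement in \cite{ZC} names the submodular minimization routine of \cite{Jiang} as the subsolver. That choice is covered. Each product $y_i(1-y_j)$ is submodular, so for acute $C$ identity \eqref{eq:cut} shows that $-\Theta(x,\cdot)$ is a valid input to any such routine.
\end{remark}

\begin{remark}[Minimum cuts cannot be avoided]\label{rem:cut}
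Take an undirected graph on $\{0,\ldots,n+1\}$ with weights $w_{ij}\ge0$. Up to a constant, the cut with side $\{0\}\cup\{i:y_i=1\}$ has weight $\sum_i\beta_iy_i+\sum_{i\ne j}w_{ij}y_i(1-y_j)$, where $\beta_i=w_{i,n+1}-w_{0i}$ and $1\le i,j\le n$. Let $C$ consist of the $n\times n$ identity followed by the rows $w_{ij}\mathbf e_i^\top+\mathbf e_j^\top$, $i<j$. Let $F$ be the constant map for which $g=(\beta/2,\mathbf 0)$. Then $c_i^\top c_j=w_{ij}$ for $i\ne j$, and $2C^\top g=\beta$. By \eqref{eq:cut}, every $\epsilon$-global minimax point yields a minimum cut separating $0$ from $n+1$. Thus any proof of Theorem~\ref{thm:main} must contain or quote an algorithm that finds such cuts in polynomial time.
\end{remark}

\subsection{The Nonlinear Case}

Let $F$ be differentiable, and let every $\nabla_x\Theta(\cdot,y)$ be $\ell$-Lipschitz on $\X$, with $\ell>0$. The statement in \cite{ZC} uses the same constants $L$ and $\ell$. We make their existence a hypothesis, because differentiability alone does not imply it. The Moreau envelope is
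\[
M(x):=\varphi_{1/(2\ell)}(x)=\min_{p\in\X}\big\{\varphi(p)+\ell\|p-x\|^2\big\}.
\]
The function $\varphi+\frac\ell2\|\cdot\|^2$ is a maximum of convex functions on $\X$, hence convex. It is then standard that the minimizer $p(x)$ is unique and that $\nabla M(x)=2\ell(x-p(x))$; see \cite[(1.3)]{DD}. The next proof is the argument of Davis and Drusvyatskiy \cite{DD}, which \cite{ZC} also follows. Only the subsolver has become simpler.

\begin{theorem}[{\cite[Theorem 3.11]{ZC}}]
Let $C$ be acute and $\epsilon>0$, and put
\[
\Delta=\varphi(x^0)-\varphi^*,\qquad K=\Big\lfloor\frac{64L^2\ell\Delta}{\epsilon^4}\Big\rfloor,\qquad \mu=\Big(\frac{\Delta}{L^2\ell(K+1)}\Big)^{1/2}.
\]
Run \eqref{eq:iter} with any exact subsolver, such as that of Lemma~\ref{lem:acute}, and draw $\hat x$ uniformly from $x^0,\ldots,x^K$. Then $\E\|\nabla M(\hat x)\|\le\epsilon$.
\end{theorem}

\begin{proof}
If $\Delta=0$, then $\hat x=x^0=p(x^0)$ and the gradient vanishes. Otherwise let $p=p(x^k)$ and $t=\|p-x^k\|$. Smoothness, exactness of $y^k$, and the inequality $\varphi(p)+\ell t^2\le\varphi(x^k)$ give
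\[
\langle d^k,p-x^k\rangle\le\varphi(p)-\varphi(x^k)+\tfrac\ell2t^2\le-\tfrac\ell2t^2 .
\]
By \eqref{eq:step} with $z=p$,
\[
M(x^{k+1})\le\varphi(p)+\ell\|x^{k+1}-p\|^2\le M(x^k)-\tfrac\mu4\|\nabla M(x^k)\|^2+\ell\mu^2L^2 .
\]
Sum over $k\le K$ and use $M(x^0)-M(x^{K+1})\le\Delta$ to obtain
\[
\big(\E\|\nabla M(\hat x)\|\big)^2\le\E\|\nabla M(\hat x)\|^2\le\frac{4\Delta}{\mu(K+1)}+4\ell\mu L^2=8L\sqrt{\frac{\ell\Delta}{K+1}}\le\epsilon^2 .\qedhere
\]
\end{proof}

\section{Non-Supermodular BRLS}\label{sec:non}

Lemma~\ref{lem:outer} holds for every $C$, so only the subsolvers remain to be analyzed. We now use the form \eqref{eq:sign}.

\subsection{The Submodular Linear Case}

The double greedy algorithm \cite{BFNS} starts from $\underline y=\mathbf 0$ and $\overline y=\one$. For $k=1,\ldots,n$ it computes
\[
a=\Theta(x,\underline y+\mathbf e_k)-\Theta(x,\underline y),\qquad b=\Theta(x,\overline y-\mathbf e_k)-\Theta(x,\overline y),
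\]
and sets $\underline y_k=1$ if $a\ge b$, and $\overline y_k=0$ otherwise. It returns the final common value $\hat y$ of the two vectors.

The proof below identifies this rule with the familiar greedy choice of signs for a sum of vectors \cite{AS}. A related ratio of $1/3$, for the greedy derandomization of a random directed cut, appears in \cite{BL}.

\begin{lemma}\label{lem:obtuse}
Double greedy is a $\frac13$-subsolver if $C$ is obtuse, and is exact if the columns of $C$ are orthogonal.
\end{lemma}

\begin{proof}
Let $u_k=F(x)-\frac12C(\underline y+\overline y)$ after step $k$, so that $u_0=g$ and $u_n=F(x)-C\hat y$. Expanding the squares at step $k$ gives $a-b=-2c_k^\top u_{k-1}$. Hence $u_k=u_{k-1}\pm\frac12c_k$, with the sign that makes the cross term nonnegative. With $T=\frac14\|C\|_F^2$, it follows that
\begin{equation}\label{eq:greedy}
\|u_n\|^2=\|g\|^2+T+\sum_k|c_k^\top u_{k-1}| .
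\end{equation}
If $C$ is obtuse, every $s\in\{\pm1\}^n$ satisfies
\[
\|Cs\|^2\le\|Cs\|^2+\|C\one\|^2=\sum_{i,j}(1+s_is_j)\,c_i^\top c_j\le8T,
\]
because the terms with $i\ne j$ are nonpositive. By the Cauchy--Schwarz inequality and \eqref{eq:greedy},
\[
\big\|g-\tfrac12Cs\big\|^2\le\big(\|g\|+\sqrt{2T}\big)^2\le3\big(\|g\|^2+T\big)\le3\|u_n\|^2 .
\]
If the columns are orthogonal, the sum in \eqref{eq:greedy} equals $\|C^\top g\|_1$. In that case $\|g-\frac12Cs\|^2=\|g\|^2+T-g^\top Cs\le\|u_n\|^2$.
\end{proof}

Lemma~\ref{lem:outer}, applied with $\epsilon/3$ in place of $\epsilon$, now gives the following.

\begin{theorem}[{\cite[Theorem 4.2]{ZC}}]
Let $F$ be affine and $K=K(\epsilon/3)$. Algorithm 1 with double greedy returns a $(\frac13,\epsilon)$-approximate minimax point if $C$ is obtuse, and an $\epsilon$-global minimax point if the columns of $C$ are orthogonal.
\end{theorem}

\subsection{The Linear Case with a General Matrix}

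Put $N=n+1$ and $Q=(q_1,\ldots,q_N)=(-\frac12C,\ g)$. By \eqref{eq:sign} and the symmetry $v\mapsto-v$, the inner problem is equivalent to
\[
R:=\max_{v\in\{\pm1\}^N}\|Qv\|^2=2\varphi(x).
\]
Averaging over $v$ shows that $\|Q\|_F^2\le R$. The semidefinite program
\[
\max\{\operatorname{tr}(Q^\top QZ):\ Z\succeq0,\ Z_{ii}=1\text{ for all }i\}
\]
has value at least $R$. Interior-point methods find a feasible $Z$ with at least $1-\eta$ times the optimal value, in time polynomial in the dimensions and $\log(1/\eta)$ \cite{VB}. Factoring $Z=VV^\top$ gives an $N\times N$ matrix $V$ with unit rows and $\|QV\|_F^2\ge(1-\eta)R$.

The Gaussian estimate below is a form of the classical proof of the little Grothendieck inequality; see \cite{Pis}, and \cite{AN,MT} for its algorithmic uses. The form we choose is quadratic apart from a sum of functions of one Gaussian variable each. Its conditional expectations are therefore explicit, and the method of conditional expectations \cite{AS} applies directly.

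\begin{lemma}\label{lem:general}
For every $C$ and $\eta\in(0,2/\pi)$ there is a deterministic $(\frac2\pi-\eta)$-subsolver whose running time is polynomial in the dimensions and $1/\eta$.
\end{lemma}

\begin{proof}
We may assume $Q\ne\mathbf 0$. Define
\[
\Phi(w)=2\|Q^\top w\|_1-\|w\|^2,\qquad w\in\R^r .
\]
If $v=\operatorname{sign}(Q^\top w)$, with $\operatorname{sign}0=1$, then $\|Qv\|^2-\Phi(w)=\|Qv-w\|^2\ge0$. So it suffices to find $w$ with $\Phi(w)\ge(\frac2\pi-\eta)R$.

\textbf{A random point.} Let $\zeta,z_1,\ldots,z_N$ be independent standard Gaussians, let $\kappa=\E|\zeta|=\sqrt{2/\pi}$, and put $W=\kappa QVz$. Since $\|V^\top\mathbf e_i\|=1$,
\[
\E\|Q^\top W\|_1=\kappa^2\sum_i\|V^\top Q^\top q_i\|\ge\kappa^2\sum_iq_i^\top QVV^\top\mathbf e_i=\kappa^2\|QV\|_F^2=\E\|W\|^2 .
\]
Hence $\E\Phi(W)\ge\kappa^2\|QV\|_F^2\ge\frac2\pi(1-\eta)R$.

\textbf{A deterministic point.} Let $b_1,\ldots,b_N$ be the columns of $\kappa QV$, and let $\sigma_{ij}=(\sum_{l>j}(q_i^\top b_l)^2)^{1/2}$. For $0\le j\le N$ set
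\[
f_j(w):=\E\,\Phi\Big(w+\sum_{l>j}z_lb_l\Big)=2\sum_i\E|q_i^\top w+\sigma_{ij}\zeta|-\|w\|^2-\sum_{l>j}\|b_l\|^2 .
\]
This can be evaluated to any prescribed precision in polynomial time, since for $\sigma>0$
\[
\E|a+\sigma\zeta|=a\operatorname{erf}\big(a/(\sigma\sqrt2)\big)+\kappa\sigma e^{-a^2/(2\sigma^2)} .
\]
Start from $w_0=\mathbf 0$. For $j=1,\ldots,N$, let $w_j$ maximize $f_j$ on $w_{j-1}+\R b_j$ to within $\eta R/(3N)$. The maximum is at least the mean $\E f_j(w_{j-1}+\zeta b_j)=f_{j-1}(w_{j-1})$. As $f_0(\mathbf 0)=\E\Phi(W)$, $f_N=\Phi$ and $\frac2\pi+\frac13<1$, we obtain
\[
\Phi(w_N)\ge\tfrac2\pi(1-\eta)R-\tfrac13\eta R\ge\big(\tfrac2\pi-\eta\big)R .
\]

It remains to carry out the search when $b_j\ne\mathbf 0$. Let $\Lambda=\sum_i\|q_i\|$, so that $\Lambda^2\le NR$. Parametrize the line by the signed distance $t$ from its point nearest the origin. On the line, $f_j$ equals $h(t)-t^2$ for a $2\Lambda$-Lipschitz function $h$. Its maximum is thus attained in $|t|\le2\Lambda$, where it is $6\Lambda$-Lipschitz. With $J=\lceil18N^2/\eta\rceil$, the best of the $4J+1$ points $t=k\Lambda/J$, $|k|\le2J$, loses at most $3\Lambda^2/J\le\eta R/(6N)$. Evaluating $f_j$ at these points with error at most $\eta\|Q\|_F^2/(12N)$ loses at most another $\eta R/(6N)$.
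\end{proof}

Together with Lemma~\ref{lem:outer}, this proves the last guarantee.

\begin{corollary}[{\cite[Corollary 4.5]{ZC}}]
Let $F$ be affine, $C$ arbitrary, $\eta\in(0,2/\pi)$ and $\gamma=\frac2\pi-\eta$. With the subsolver of Lemma~\ref{lem:general}, or any other $\gamma$-subsolver, Algorithm 1 returns a $(\gamma,\epsilon/\gamma)$-approximate minimax point after $K(\epsilon)=O(\epsilon^{-2})$ iterations.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The four algorithmic guarantees of \cite{ZC} follow, with their original constants, from the quadratic form of the objective and without the theory of submodular functions. The main theorem needs only the identity \eqref{eq:cut}, the step inequality \eqref{eq:step}, and a short minimum cut argument. By Remark~\ref{rem:cut}, every proof must supply something at least as strong as the last of these.

\end{document}
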